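# Exponential stability of the minimum variance estimator for observable linear systems with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact minimum variance estimator, the conditional mean, for discrete-time linear systems whose state and noise may be constrained. Suppose that the system is observable, that the i.i.d. noise has a finite moment of order greater than two, and that the law of the process noise is not purely singular. The main result is that a moving horizon estimator without arrival cost attains the full information minimum variance up to an error exponentially small in the horizon, uniformly in time and in the prior. The optimal error covariance converges exponentially to a limit independent of the prior. No positivity, smoothness or log-concavity of the noise is needed.

Under the same assumptions the posterior distribution may never forget its prior. It does forget exponentially if a logarithmic integral of the noise tail diverges, as it does for bounded noise. In that case detectability suffices for convergence of the covariance from priors of finite variance. This tail condition is shown to be sharp for both conclusions. The rates are not explicit.

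## 1. Introduction

A linear system whose state obeys a constraint is typically driven by non-Gaussian noise. The Kalman filter is then only the best linear estimator. The estimator of minimum variance is the conditional mean, which is nonlinear and depends on all past measurements. Two questions arise. Does its error settle to a steady state that is independent of the prior? Can this performance be reached from a short window of measurements? For Gaussian noise the Riccati equation answers both [2].

The standard approach to constraints is minimum energy estimation, in the form of a full information estimator (FIE) or a moving horizon estimator (MHE) [3]. Mishra, Chowdhary and Mehta [1] make the variance the objective instead. They use duality to optimize the weights of a linearly parameterized estimator, and they prove observer stability for the noise-free system. Under further matrix inequalities they show that the optimal dual cost converges. That cost is the error variance when the weights do not depend on the data. They also point to the arrival cost as the obstacle to an MHE that provably matches the FIE. Here these questions are answered for the true error variance, with all measurable estimators admitted.

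The natural route would be through stability of the nonlinear filter. For linear systems with Brownian noise and a non-Gaussian prior, stability is proved in [4], and exponential rates under detectability are obtained in [5]. For non-Gaussian noise and non-ergodic signals, exponential stability is known with bounded measurement noise and sufficiently regular process noise [6]. It is also known with positive noise densities and a sensor that is invertible up to a bounded error [7]. Van Handel [8, 9] proves stability without a rate from observability conditions. For additive measurement noise he requires a characteristic function without zeros. Chigansky and Liptser [10] show, also without a rate, that estimates of particular functions inherit stability from the predictor. Park and Tu [11] bound the time-averaged loss of predicting measurements from a window of length $N$ by a multiple of $1/N$, and obtain an exponential bound for linear Gaussian systems.

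This route cannot give the general result, because the filter of an observable linear system can be unstable. The contributions of this paper are the following.

- Theorem 1 shows that the conditional mean nevertheless has exponentially fading memory. It assumes observability, $2+\delta$ moments and an excitation condition, which holds whenever the process noise has an absolutely continuous component. The dynamics may be unstable, and the noise may have atoms or bounded, disconnected support. To our knowledge this is new even for general bounded noise with a density.
- Theorem 2 shows that the whole posterior forgets exponentially if, in addition, the process noise has a positive density or the noise tail has a divergent logarithmic integral. Under either condition, detectability suffices for convergence of the error covariance from priors of finite variance.
- Theorem 3 shows that the tail condition is sharp. When it fails, the filter of a scalar random walk can remember its prior forever, and the limiting minimum variance of a detectable system can depend on the prior.

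The paper is organized as follows. The problem is posed in §2 and the estimators are defined in §3. The results are stated in §4, examples are given in §5, and §6 concludes. Proofs are in Appendices A and B.

For a sequence $u$ and $I\subset\mathbb Z$, write $u_I=(u_t)_{t\in I}$, with abbreviations such as $u_{<s}$, and $u=u_{\mathbb Z}$. The Euclidean norm and the induced matrix norm are $|\cdot|$. The conditional law of $U$ given $V$ is $\mathbb P(U\mid V)$, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. All $\sigma$-fields are completed. The constants $K<\infty$ and $\rho\in(0,1)$ may change from line to line and depend only on the system matrices and the noise laws.

## 2. Problem statement

Consider
$$
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0, \tag{1}
$$
with $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^q$. The sequences $(w_t)$ and $(v_t)$ are i.i.d. with known laws, and are independent of each other and of $x_0$. The law of $x_0$ is the *prior*. Put $\xi_t=(w_t,v_t)$ and extend this i.i.d. sequence to all $t\in\mathbb Z$.

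As in [1], a closed convex set $\mathcal X$ is given that contains every $x_t$ almost surely. The choice $\mathcal X=\mathbb R^d$ is allowed. The problem is
$$
\min\ \mathbb E|x_t-\hat x_t|^2\quad\text{over measurable functions }\hat x_t\in\mathcal X\text{ of }y_{[0,t]}. \tag{2}
$$

**Assumption 1.** The pair $(A,C)$ is observable.

**Assumption 2.** There is $\kappa\ge1$ such that, when $x_0=0$, the law $\mathbb P(x_\kappa\mid y_{[0,\kappa)})$ has a nonzero absolutely continuous part with positive probability.

**Assumption 3.** $\mathbb E|\xi_0|^{2+\delta}<\infty$ for some $\delta>0$.

**Remark 1.** Assumption 2 plays the role of controllability. It holds with $\kappa=1$ if the law of $w_0$ is not purely singular, whatever the law of $v_0$. It also holds if $w_t=Bu_t$, the pair $(A,B)$ is controllable, and neither $u_0$ nor $v_0$ has a purely singular law. In that case $(x_d,y_{[0,d)})$ is the image of $(u_{[0,d)},v_{[0,d)})$ under a surjective linear map.

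## 3. Minimum variance estimators

Assumption 1 is in force in this section, and Assumption 3 wherever means are taken.

### 3.1 Full information estimator

Choose $L$ such that $F=A-LC$ satisfies $F^d=0$. The deadbeat estimate is
$$
\bar x_t=\sum_{i=0}^{d-1}F^iLy_{t-1-i},\qquad t\ge d. \tag{3}
$$
In the language of [1, Lemma 5], its weights steer the dual state to zero. For all $t\in\mathbb Z$ define
$$
e_t=\sum_{i=0}^{d-1}F^i(w_{t-1-i}-Lv_{t-1-i}),\qquad r_t=Ce_t+v_t. \tag{4}
$$
Since $x_{t+1}=Fx_t+Ly_t+w_t-Lv_t$, we have $x_t=\bar x_t+e_t$ and $r_t=y_t-C\bar x_t$ for $t\ge d$. The process $(e,r)$ is stationary, does not involve the prior, and satisfies
$$
e_{t+1}=Ae_t-Lr_t+w_t. \tag{5}
$$
It has the following *Markov property*. The past $(e_{\le s},r_{<s})$ is a function of $\xi_{<s}$. The future $(e_{\ge s},r_{\ge s})$ is a function of $e_s$ and the independent noise $\xi_{\ge s}$. In particular, $e$ remains a Markov chain conditionally on $r_I$, for any $I$.

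For every prior and $t\ge d$, the posterior $\mathbb P(x_t\mid y_{[0,t]})$ has the finite mean
$$
\text{FIE:}\qquad \hat x_t=\bar x_t+\mathbb E[e_t\mid y_{[0,t]}]. \tag{6}
$$
This mean lies in $\mathcal X$ by convexity, so it solves (2). Its error covariance is
$$
\Sigma_t=\mathbb E[(x_t-\hat x_t)(x_t-\hat x_t)^\top].
$$

### 3.2 Moving horizon estimator

Let $t\ge N\ge d$, and let $O_N$ be the matrix with block rows $C,CA,\dots,CA^N$. Let $\psi_t$ be the projection of $y_{[t-N,t]}$ onto the orthogonal complement of the range of $O_N$. This residual depends only on the noise in the window. Define
$$
\text{MHE:}\qquad \tilde x_t^N=\bar x_t+\mathbb E[e_t\mid\psi_t],\qquad \hat x_t^N=\operatorname{proj}_{\mathcal X}\tilde x_t^N. \tag{7}
$$
Let $\pi_{t,N}$ be the law $\mathbb P(e_t\mid\psi_t)$ translated by $\bar x_t$. These objects are fixed functions of the last $N+1$ measurements. They use neither the prior nor an arrival cost. The construction is Pitman's [12], and it is a nonlinear counterpart of limited memory filtering [13].

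**Lemma 1.** Put $s=t-N+d$, $\mathcal S^-=\sigma(r_{[s,t]})$ and $\mathcal S^+=\sigma(x_0,\xi_{<s},r_{[s,t]})$. Then
$$
\mathcal S^-\subset\sigma(\psi_t)\subset\sigma(y_{[0,t]})\subset\mathcal S^+. \tag{8}
$$
If $w_0$ and $v_0$ have densities $p_w$ and $p_v$, then
$$
\tilde x_t^N=\frac{\int z_N\exp(-\mathcal J(z))\,dz}{\int\exp(-\mathcal J(z))\,dz}, \tag{9}
$$
where $z=(z_0,\dots,z_N)$ and
$$
\mathcal J(z)=-\sum_{i=0}^{N-1}\log p_w(z_{i+1}-Az_i)-\sum_{i=0}^{N}\log p_v(y_{t-N+i}-Cz_i).
$$

**Remark 2.** The function $\mathcal J$ is the minimum energy cost with zero arrival cost. Thus (9) replaces the mode of $\exp(-\mathcal J)$ by its mean.

## 4. Main results

**Theorem 1.** Suppose Assumptions 1–3 hold. There are $K<\infty$, $\rho\in(0,1)$ and a matrix $\Sigma_\infty$, depending only on $A$, $C$ and the noise laws, such that for every prior and all $t\ge N\ge d$,
$$
\mathbb E|x_t-\hat x_t^N|^2-\mathbb E|x_t-\hat x_t|^2=\mathbb E|\hat x_t^N-\hat x_t|^2\le K\rho^N, \tag{10}
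$$
$$
|\Sigma_t-\Sigma_\infty|\le K\rho^t. \tag{11}
$$
If the true prior is $\mu$ and $\mu\ll\nu$, the difference between the FIEs computed from $\mu$ and from $\nu$ tends to zero exponentially, almost surely.

A horizon of order $\log(1/\varepsilon)$ therefore solves (2) to within $\varepsilon$ at all later times.

For the whole posterior to forget, we use one of two further conditions.

**(C1)** The law of $w_0$ has a density that is positive almost everywhere.

**(C2)** With the convention $\log(1/0)=\infty$,
$$
\int_1^\infty\frac1{u^2}\log\frac1{\mathbb P(|\xi_0|>u)}\,du=\infty.
$$

Condition (C2) holds for bounded noise, and for noise with an exponential moment.

**Theorem 2.** Suppose Assumption 2 holds, together with (C1) or (C2).

(i) If $(A,C)$ is observable, then for every prior and all $t\ge N\ge d$,
$$
\mathbb E\big\|\mathbb P(x_t\mid y_{[0,t]})-\pi_{t,N}\big\|\le K\rho^N.
$$
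If the true prior is $\mu\ll\nu$, the posteriors computed from $\mu$ and $\nu$ merge exponentially in total variation, almost surely.

(ii) If $(A,C)$ is detectable and Assumption 3 holds, there is a matrix $\Sigma_\infty$ such that, for every prior with finite second moment,
$$
|\Sigma_t-\Sigma_\infty|\le K(1+\mathbb E|x_0|^2)\rho^t.
$$

A tail bound $\mathbb P(|\xi_0|>u)\le K\exp(-\Theta(u))$ implies (C2) when $\int_1^\infty\Theta(u)u^{-2}du=\infty$. No other tail bound suffices for either part of Theorem 2.

**Theorem 3.** Let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\Theta(u)u^{-2}du<\infty$. For each system below there are zero-mean noises with smooth densities, all moments finite, and
$$
\mathbb P(|\xi_0|>u)\le K\exp(-\Theta(u)),
$$
and there are mutually absolutely continuous priors $\mu_p$, $0<p<1$, with the stated property.

(i) For $A=C=1$, the posteriors computed from $\mu_p$ and $\mu_{p'}$ are almost surely at total variation distance $|p-p'|$ at every time.

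(ii) For the detectable pair $A=\operatorname{diag}(1,0)$, $C=[1\ \ 0]$, the prior $\mu_p$ gives
$$
\lim_{t\to\infty}\operatorname{tr}\Sigma_t=s_0+2p(1-p),
$$
where $s_0$ does not depend on $p$.

The system in (i) satisfies the hypotheses of Theorem 1, so its conditional mean forgets the prior while its posterior does not. It also shows that the Fourier condition in [8] cannot simply be dropped. Part (ii) shows that Assumption 1 cannot be weakened to detectability in Theorem 1.

**Remark 3 (method).** The information that survives from the remote past is a label with finitely many values, say $k$, and it is independent of the residuals $r$. Comparing $k+1$ conditional copies of the error process shows that everything else is forgotten exponentially. A Fourier identity, which uses linearity and observability, then shows that the label has no effect on the conditional mean. Under (C2), a theorem of Beurling forces $k=1$.

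Several ingredients are classical. The $\sigma$-field of the remote past goes back to Kunita [14], and the merging argument to Blackwell and Dubins [15]. The conditioned signal is treated as a chain in a random environment, as in [16]. The labels are analogous to the transition classes of symbolic dynamics [17]. Two conditional copies are used in [7], and the determinant cancellation is that of Karlin and McGregor [18]. Theorem 3 hides a parity, in the spirit of Kaijser's finite-state example [19].

## 5. Examples

**Example 1 (bounded noise).** The batch reactor model of [1] is observable, and its matrix $A$ has nonnegative entries. Let $x_0\ge0$, let $w_t$ be uniform on a box in the nonnegative orthant $\mathcal X$, and let $v_t$ be uniform on an interval. Then $x_t\in\mathcal X$, and Assumptions 1–3 and (C2) hold.

The cost $\mathcal J$ is constant on the polytope of trajectories consistent with the data and the noise bounds, so minimizing it selects no particular trajectory. By Theorem 1, the last block of the centroid of this polytope, projected onto $\mathcal X$, has mean square error within $K\rho^N$ of the best possible.

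**Example 2 (the role of Assumption 2).** Take $A=2$, $C=1$ and $v_t$ uniform on $[-\frac14,\frac14]$. Let $w_t$ be a random sign plus an independent uniform variable on $[-\varepsilon,\varepsilon]$. If $x_0=0$ and $2^t\varepsilon<\frac14$, rounding $y_t$ shows that $\Sigma_t\le4^t\varepsilon^2$.

Now let $x_0$ be uniform on $[0,1]$. Add $2^{-t}/10$ to $x_0$ and subtract $2^{s-t}/10$ from $v_s$ for $0\le s\le t$. This preserves $y_{[0,t]}$, moves $x_t$ by $1/10$, and changes the law of $(x_0,v_{[0,t]})$ by at most $1/2$ in total variation. Every estimator therefore errs by at least $1/20$ with probability at least $1/4$. Hence $\Sigma_t\ge1/1600$ for all $t$.

For $\varepsilon=0$, this shows that positive definite noise covariances cannot replace Assumption 2. Letting $\varepsilon\downarrow0$ shows that the constants in Theorem 1 are not controlled by $A$, $C$ and bounds on the noise and its covariances.

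## 6. Conclusions and directions for future research

Under observability, excitation and $2+\delta$ noise moments, the exact minimum variance estimator has a unique steady state error covariance and exponentially fading memory, as the Kalman filter does. Two other features of the Gaussian theory are stability of the whole posterior and sufficiency of detectability. A tail bound guarantees these exactly when its logarithmic integral diverges.

The constants come from a qualitative limit argument. Explicit horizons for given noise laws, and the cost of evaluating (9), are not addressed here. Time-varying systems are another natural direction, since the proof relies on stationarity.

## Appendix A. Proofs of §3

**Proof of Lemma 1.** For $j\in[s,t]$, the residual $r_j=y_j-C\bar x_j$ is a linear function of $y_{[t-N,t]}$. It vanishes on noise-free outputs, that is, on the range of $O_N$. It is therefore a function of $\psi_t$. The second inclusion in (8) is clear. For the third, $y_{[0,s)}$ is a function of $(x_0,\xi_{<s})$, and the later measurements are recovered recursively from $y_j=r_j+C\bar x_j$.

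For (9), give $z_0=x_{t-N}$ Lebesgue measure. The trajectory $z$ and the data $Y=y_{[t-N,t]}$ then have joint density $\exp(-\mathcal J)$. The vector $Y$ is equivalent to $(O_N^\dagger Y,\psi_t)$, and $O_N^\dagger Y$ equals $z_0$ plus a function of the noise. By translation invariance, the joint measure of $O_N^\dagger Y$ and the noise is the product of Lebesgue measure and the noise law. Conditioning the noise on $Y$ is thus the same as conditioning it on $\psi_t$. Since $z_N=\bar x_t+e_t$, formula (9) follows. ∎

## Appendix B. Proofs of §4

Lemmas 2–6 are stated under Assumptions 1 and 2. Define
$$
\beta(U;V\mid W)=\mathbb E\big\|\mathbb P(U\mid V,W)-\mathbb P(U\mid W)\big\|.
$$
This is the distance between the law of $(U,V,W)$ and the version in which $U$ and $V$ are conditionally independent given $W$. It is symmetric in $U$ and $V$. It satisfies *data processing*: if $U'$ is independent of $V$ given $(U,W)$, then $\beta(U';V\mid W)\le\beta(U;V\mid W)$. The triangle inequality gives
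$$
\beta(U;V\mid W,Z)\le2\beta(U;(V,Z)\mid W). \tag{B.1}
$$
Define the increasing family of $\sigma$-fields
$$
\mathcal H_t=\bigcap_{s\le t}\sigma(r_{<t},e_{\le s}).
$$

**Lemma 2.** The following hold, with limits taken as $M\to\infty$.

(a) $\beta(e_{\le-\kappa};e_0\mid r)<1$.

(b) $\mathbb E\|\mathbb P(e_0\mid r_{<0},e_{\le-M})-\mathbb P(e_0\mid\mathcal H_0)\|\to0$.

(c) For fixed $M_0$ and $U=e_{[-M_0,M_0]}$, we have $\mathbb E\|\mathbb P(U\mid r_{[-M,M)})-\mathbb P(U\mid r)\|\to0$.

**Proof.** Fix $s$. Start (1) from the zero state at time $s-\kappa$. Let $x^\circ$ be the resulting state at time $s$, and $y^\circ$ the measurements on $[s-\kappa,s)$. Apply the Lebesgue decomposition to the law of $(x^\circ,y^\circ)$ relative to $\mathrm{Leb}\otimes\mathrm{law}(y^\circ)$. By Assumption 2, there is an event $E_s\in\sigma(x^\circ,y^\circ)$ of positive probability with
$$
\mathbb P(x^\circ\in\cdot\,,E_s\mid y^\circ)\ll\mathrm{Leb}\quad\text{a.s.}
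$$
Take the events $E_s$ to be shifts of $E_0$. Almost surely they occur for infinitely many $s$ of each sign.

Put $\Lambda_s=(e_{\le s-\kappa},r_{<s})$ and $\Gamma_s=(e_{\ge s},r_{\ge s})$. By (5), $\Lambda_s$ generates the same $\sigma$-field as $(e_{\le s-\kappa},r_{<s-\kappa},y^\circ)$, and $e_s-x^\circ$ is a function of $\Lambda_s$. Hence $E_s\in\sigma(\Lambda_s,e_s)$ and $\mathbb P(e_s\in\cdot\,,E_s\mid\Lambda_s)\ll\mathrm{Leb}$.

By the Markov property, the law of $(\Lambda_s,\Gamma_s)$ restricted to $E_s$ is then dominated by a product of $\sigma$-finite measures. A finite measure dominated by a product is dominated by the product of its own marginals. Therefore
$$
\mathbb P\big((\Lambda_s,\Gamma_s)\in\cdot\,,E_s\big)\ll\mathrm{law}(\Lambda_s)\otimes\mathrm{law}(\Gamma_s). \tag{B.2}
$$

By Bayes' formula, absolute continuity passes to conditional laws. Take $s=0$. Given $r$, the law of $(e_{\le-\kappa},e_0)$ restricted to $E_0$ is dominated by a product, and hence by the product of the conditional marginals. This proves (a).

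For $s\le0$, (B.2) also gives
$$
\mathbb P(e_0\in\cdot\,,E_s\mid r_{<0},e_{\le s-\kappa})\ll\mathbb P(e_0\mid r_{[s,0)}). \tag{B.3}
$$
Next let $s\le-M_0$ and $s'\ge M_0+\kappa$. Apply (B.2) first at $s'$, noting that $E_s\in\sigma(\Lambda_{s'})$, and then at $s$. On $E_s\cap E_{s'}$, the joint law of $r_{<s}$, $(U,r_{[s,s')})$ and $r_{\ge s'}$ is dominated by the product of their three laws. Thus
$$
\mathbb P(U\in\cdot\,,E_s\cap E_{s'}\mid r)\ll\mathbb P(U\mid r_{[s,s')}). \tag{B.4}
$$

Both (b) and (c) concern $\mathbb P(U\mid\mathcal G_M)$ for a monotone sequence $\mathcal G_M$ with limit $\mathcal G$, where $U=e_0$ in (b). Given $\varepsilon>0$, choose a finite union $E$ of the events in (B.3), respectively (B.4), with $\mathbb P(E)>1-\varepsilon$. Let $\Pi$ be the average of the corresponding dominating laws.

For all large $M$, the kernel $\Pi$ is $\mathcal G_M$-measurable, and $\mathbb P(U\in\cdot\,,E\mid\mathcal G_M)$ has a density $f_M$ with respect to $\Pi$. Under $\mathbb P(d\omega)\Pi(\omega,du)$, these densities are conditional expectations of one integrable function given $\mathcal G_M\otimes\text{Borel}$. They converge in $L^1$ by the martingale or reverse martingale theorem. Testing on Borel sets identifies the limit measure as $\mathbb P(U\in\cdot\,,E\mid\mathcal G)$. The parts on $E^c$ have expected mass below $\varepsilon$, which proves (b) and (c). ∎

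**Lemma 3.** There are an integer $k\ge1$ and labels $c_t\in\{1,\dots,k\}$, jointly stationary with the noise, such that:

(a) $c_t$ is uniform and independent of $r$, and $\sigma(r,c_t)$ does not depend on $t$;

(b) for every $s\le t$, the label $c_t$ is a function of $(r_{<t},e_s)$;

(c) $\beta(e_{-M};e_0\mid r,c_0)\to0$ as $M\to\infty$.

**Proof.** Up to null sets, $\mathcal H_0$ is generated by a real random variable $h_0$. Let $h_t$ be its shifts and put $T=(h_t)_{t\in\mathbb Z}$. For every $s$, the sequence $T$ is a function of $(r,e_{\le s})$. The Markov property gives
$$
\beta(T;e_{\ge s}\mid r)=\beta(T;e_s\mid r).
$$
The right side does not depend on $s$, by stationarity. It is less than one, by Lemma 2(a) and data processing.

As $s\to-\infty$, the left side increases to $\beta(T;e\mid r)=1-\mathbb Ea$, where $a$ is the mass that $\mathbb P(T\mid r)$ gives to the realized value of $T$. The variable $a$ is shift invariant, hence constant by ergodicity of the noise. It is positive by the preceding paragraph. So, given $r$, the sequence $T$ is uniform on $k=1/a$ values, and
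$$
\beta(T;e_s\mid r)=1-1/k.
$$
A law on $k$ points is at distance at most $1-1/k$ from the uniform law, with equality only for a point mass. Hence $T$ is a function of $(r,e_s)$ for each $s$.

The conditional Shannon entropy of $h_t$ given $r$ is finite and does not depend on $t$. Also $h_t$ is a function of $h_{t+1}$. By the chain rule, $h_{t+1}$ is a function of $(r,h_t)$. Thus $\sigma(r,h_t)=\sigma(r,T)$, and $h_t$ is uniform on $k$ real values given $r$.

Data processing, stationarity, (B.1) and Lemma 2(c) give
$$
\begin{aligned}
\beta(h_0;r_{\ge0}\mid r_{<0})&\le\beta(e_{-M};r_{\ge0}\mid r_{<0})\\
&=\beta(e_0;r_{\ge M}\mid r_{<M})\le2\beta(e_0;r\mid r_{[-M,M)})\to0.
\end{aligned}
$$
So $\mathbb P(h_t\mid r)=\mathbb P(h_t\mid r_{<t})$, and the $k$ values are functions of $r_{<t}$. Let $c_t$ be the rank of $h_t$ among them. Then (a) holds and $\mathcal H_t=\sigma(r_{<t},c_t)$.

For $s\le t$, the label $c_t$ is a function of $(r_{<t},e_{\le s})$. By the Markov property, $\mathbb P(c_t\mid r_{<t},e_s)=\mathbb P(c_t\mid r,e_s)$. The latter is a point mass, which proves (b).

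Finally, (B.1) and data processing give
$$
\beta(e_{-M};e_0\mid r,c_0)\le2\beta(e_{-M};e_0\mid\mathcal H_0).
$$
The right side tends to zero by Lemma 2(b). ∎

The next lemma expresses this structure within a single finite window.

**Lemma 4.** For every $\varepsilon>0$ there are $\ell\ge d$, finite measures $\alpha_j$ and probability measures $\gamma_j$, $1\le j\le k$, depending measurably on $r_{[0,\ell)}$, such that
$$
\mathbb P\big((e_0,e_\ell)\mid r_{[0,\ell)}\big)\ge\sum_{j=1}^k\alpha_j\otimes\gamma_j,\qquad \mathbb E\sum_{j=1}^k\alpha_j(\mathbb R^d)\ge1-\varepsilon.
$$

**Proof.** First consider any Markov chain $(a,z,b)$ with marginals $P_a,P_z,P_b$. Let $f$ be the density of the absolutely continuous part of $P_{a,z}$ relative to $P_a\otimes P_z$, truncated at one. Define $g$ in the same way from $P_{b,z}$. Put
$$
\delta_1(a)=1-\int f\,dP_z,\qquad\delta_2(b)=1-\int g\,dP_z.
$$
These functions are nonnegative, with means $\beta(a;z)$ and $\beta(z;b)$. Conditional independence and the inequality $fg\ge(f+g-1)_+$ give
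$$
\begin{aligned}
P_{a,b}\ge\Big(\int fg\,dP_z\Big)P_a\otimes P_b&\ge(1-\delta_1-\delta_2)_+\,P_a\otimes P_b\\
&\ge\big[(1-2\delta_1)_+P_a\big]\otimes\big[(1-2\delta_2)_+P_b\big].
\end{aligned}\tag{B.5}
$$
The last product has mass at least $1-2\beta(a;z)-2\beta(z;b)$.

By Lemma 3(a), 3(c) and stationarity, we can choose $M_0$ with
$$
\beta(e_{-M_0};e_0\mid r,c_0)=\beta(e_0;e_{M_0}\mid r,c_0)<\varepsilon/4.
$$
Write $W_M=r_{[-M,M)}$ and $U=e_{[-M_0,M_0]}$. By Lemma 3(b), there are functions $\lambda_M\in\{1,\dots,k\}$ of $(W_M,e_0)$ with $\mathbb P(\lambda_M\ne c_0)\to0$. By Lemma 2(c),
$$
\mathbb E\big\|\mathbb P((U,\lambda_M)\mid W_M)-\mathbb P((U,c_0)\mid r)\big\|\le\beta(U;r\mid W_M)+\mathbb P(\lambda_M\ne c_0)\to0.
$$

For a finite-valued $\lambda$, the quantity $\beta(a;z\mid\lambda)$ is Lipschitz in the law of $(a,z,\lambda)$. Indeed, the map that sends a finite positive measure to the product of its marginals divided by its mass is 3-Lipschitz in variation norm, as differentiation along a segment shows. So for large $M$, both $\beta(e_{\pm M_0};e_0\mid W_M,\lambda_M)$ are below $\varepsilon/4$.

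Conditioning further on a function of $(W_M,e_0)$ preserves the Markov property. By data processing, the same bounds therefore hold for $e_{\pm M}$. Apply (B.5) to $(e_{-M},e_0,e_M)$ conditionally on $W_M$ and $\lambda_M=j$. Multiply by $\mathbb P(\lambda_M=j\mid W_M)$ and sum over $j$. A time shift gives the claim with $\ell=2M$. ∎

For $n\ge0$ put
$$
\pi_n=\mathbb P(e_n\mid r_{<n}),\qquad\pi_n^j=\mathbb P(e_n\mid r_{<n},c_n=j).
$$
Then $\pi_n=k^{-1}\sum_j\pi_n^j$. By Lemma 3(b), there is a Borel partition $S_1,\dots,S_k$ of $\mathbb R^d$, depending on $r_{<n}$, with $\pi_n^j(S_j)=1$.

**Lemma 5.** Let $\mathcal A$ be either $\sigma(r_{[0,n)})$ or $\sigma(e_0,r_{[0,n)})$. Put $\pi_n^0=\mathbb P(e_n\mid\mathcal A)$ and $\tilde\pi_n=\sum_{j=1}^k\pi_n^0(S_j)\pi_n^j$. Then
$$
\mathbb E\|\pi_n^0-\tilde\pi_n\|\le K\rho^n.
$$

**Proof.** Apply Lemma 4 with $\varepsilon=1/(2k+2)$ and put $m=\lfloor n/\ell\rfloor$. We may assume $m\ge2$.

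*Marks.* Attach a mark $J_b\in\{0,\dots,k\}$ to each block $[(b-1)\ell,b\ell)$, $1\le b\le m$, using independent auxiliary randomness. For $j\ge1$, take the density of $\alpha_j\otimes\gamma_j$ with respect to the conditional law of the block's endpoints given its residuals. Let $J_b=j$ with probability equal to this density at $(e_{(b-1)\ell},e_{b\ell})$. Otherwise let $J_b=0$.

Then $\mathbb P(J_b=0)\le\varepsilon$. By (4) and $\ell\ge d$, the odd-numbered marks are i.i.d., and so are the even-numbered marks. Let $G$ be the event that at least $2\varepsilon m=m/(k+1)$ marks are zero. Hoeffding's inequality, applied to each of the two families, gives
$$
\mathbb P(G)\le2\exp(-2\varepsilon^2\lfloor m/2\rfloor). \tag{B.6}
$$

Suppose $J_b=j\ge1$. Given this mark and the residuals of block $b$, the state $e_{b\ell}$ has law $\gamma_j$ and is independent of everything before the block. By the Markov property, on $\{J_b=j\}$ the law
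$$
\mathbb P(e_n\mid e_{\le0},r_{<n},J_1,\dots,J_b) \tag{B.7}
$$
depends only on $b$, $j$ and $r_{[0,n)}$.

*Copies.* Let $Z=(J_1,\dots,J_m,e_n)$, and fix a realization of $(e_0,r_{<n})$. Draw independent copies
$$
Z^0\sim\mathbb P(Z\mid\mathcal A),\qquad Z^i\sim\mathbb P(Z\mid r_{<n},c_n=i),\quad1\le i\le k,
$$
and call their terminal states $e^0,\dots,e^k$. By Lemma 3(b), both conditioning $\sigma$-fields lie between $\sigma(r_{[0,n)})$ and $\sigma(e_{\le0},r_{<n})$. So all copies obey the same rule (B.7).

Let $f_0$ be the indicator of a Borel set $B$, and let $f_j$ be the indicator of $S_j$. Since $e^i\in S_i$ for $i\ge1$,
$$
D:=\det\big[f_j(e^i)\big]_{i,j=0}^k=f_0(e^0)-\sum_{j=1}^kf_j(e^0)f_0(e^j)\in[-1,1].
$$
By independence, the mean of $D$ is $\pi_n^0(B)-\tilde\pi_n(B)$.

Say that two copies *meet* in a block if they have the same nonzero mark there. Condition on all marks up to and including the first block that contains a meeting. The terminal states are still independent, and by (B.7) two of them have the same law. The conditional mean of $D$ is then a determinant with two equal rows, so it is zero. Hence $\|\pi_n^0-\tilde\pi_n\|$ is at most the probability that no meeting occurs.

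There are $k+1$ copies and only $k$ nonzero marks. If no meeting occurs, every block has a zero mark in some copy. Some copy then has at least $m/(k+1)$ zero marks. Consequently
$$
\|\pi_n^0-\tilde\pi_n\|\le\mathbb P(G\mid\mathcal A)+\sum_{i=1}^k\mathbb P(G\mid r_{<n},c_n=i).
$$
By Lemma 3(a), the right side has expectation $(k+1)\mathbb P(G)$. Now use (B.6). ∎

Run (5), with $r_t=Ce_t+v_t$, from $e_0\sim\mu$ independent of $\xi_{\ge0}$. Call $\mu$ and $\mu'$ *indistinguishable* if they give the same law to $r_{[0,d)}$. By Lemma 3(a), the laws $\pi_n^1,\dots,\pi_n^k$ and all their mixtures are almost surely indistinguishable.

By (5), $r_{[0,d)}$ is an invertible linear image of
$$
Y=Oe_0+\zeta.
$$
Here $O=O_{d-1}$ is injective, $\zeta$ is a linear function of $\xi_{[0,d)}$, and the first block of $Y$ is $r_0$. With $\varphi$ denoting characteristic functions, indistinguishability means
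$$
(\varphi_\mu-\varphi_{\mu'})(O^\top\lambda)\,\varphi_\zeta(\lambda)=0\quad\text{for all }\lambda. \tag{B.8}
$$
Let $V(\mu)$ be the minimum mean square error in estimating $e_0\sim\mu$ from $r_0$.

**Lemma 6.** If the noise, $\mu$ and $\mu'$ have finite second moments, and $\mu$ and $\mu'$ are indistinguishable, then $V(\mu)=V(\mu')$.

**Proof.** The first factor in (B.8) vanishes on the open set $\{\varphi_\zeta\ne0\}$, so its gradient vanishes there too. Hence, for all $\lambda$,
$$
\nabla_\lambda\big[(\varphi_\mu-\varphi_{\mu'})(O^\top\lambda)\big]\,\varphi_\zeta(\lambda)=0.
$$
This says that $\mathbb E[Oe_0\exp(i\lambda^\top Y)]$ is the same under $\mu$ and $\mu'$. By injectivity of $O$ and uniqueness of Fourier transforms, the vector measures $\mathbb E[e_0\mathbf 1_{\{Y\in\cdot\}}]$ coincide. So $\mathbb E[e_0\mid r_0]$ is the same function of $r_0$ in both cases, and $r_0$ has the same law.

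Also $O^\dagger Y=e_0+O^\dagger\zeta$ is a sum of independent terms. The law of $Y$ therefore determines the mean and covariance of $e_0$. The claim follows from
$$
V=\mathbb E|e_0|^2-\mathbb E\big|\mathbb E[e_0\mid r_0]\big|^2.\qquad∎
$$

**Proof of Theorem 1.** For $R>0$, let $V_R(\mu)$ be the minimum mean square error in estimating $e_0\mathbf 1_{\{|e_0|\le R\}}$ from $r_0$. Estimators bounded by $R$ suffice, so
$$
|V_R(\mu)-V_R(\mu')|\le4R^2\|\mu-\mu'\|.
$$
Put $\tau_R(\mu)=\int_{|u|>R}|u|^2\mu(du)$. Distance to a subspace of $L^2$ is 1-Lipschitz, so $|\sqrt V-\sqrt{V_R}|\le\sqrt{\tau_R}$. Therefore
$$
\big|\sqrt{V(\mu)}-\sqrt{V(\mu')}\big|\le2R\|\mu-\mu'\|^{1/2}+\tau_R(\mu)^{1/2}+\tau_R(\mu')^{1/2}.
$$

Apply this to $\pi_n^0$ and $\tilde\pi_n$. Lemma 6 gives $V(\tilde\pi_n)=V(\pi_n)$. Since $\tilde\pi_n\le k\pi_n$, Assumption 3 bounds the expectations of both $\tau_R$ terms by $KR^{-\delta}$. Taking $L^2(\mathbb P)$ norms and using Lemma 5,
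$$
\Big|\sqrt{\mathbb EV(\pi_n^0)}-\sqrt{\mathbb EV(\pi_n)}\Big|\le K\big(R\rho^{n/2}+R^{-\delta/2}\big).
$$
The choice $R=\rho^{-n/(2+\delta)}$ makes this exponentially small. Both expectations are at most $\mathbb E|e_0|^2$, and the bound holds for both choices of $\mathcal A$. Hence
$$
\Delta_n:=\mathbb EV\big(\mathbb P(e_n\mid r_{[0,n)})\big)-\mathbb EV\big(\mathbb P(e_n\mid e_0,r_{[0,n)})\big)\le K\rho^n.
$$

Take $n=N-d$. By stationarity and the Markov property, the two terms of $\Delta_n$ are the minimum mean square errors for $e_t$ given $\mathcal S^-$ and given $\mathcal S^+$. Conditional expectations are orthogonal projections, so (8) gives
$$
\mathbb E|\tilde x_t^N-\hat x_t|^2\le\Delta_{N-d}.
$$
Projection onto $\mathcal X$ does not increase the distance to $\hat x_t\in\mathcal X$. This proves the inequality in (10), and the equality is orthogonality.

Let $\Sigma_\infty$ be the covariance of $e_t-\mathbb E[e_t\mid r_{\le t}]$. It depends on neither $t$ nor the prior. Take $N=t$. Both $\sigma(r_{\le t})$ and $\sigma(y_{[0,t]})$ lie between $\mathcal S^-$ and $\mathcal S^+$. In the semidefinite order, $\Sigma_t$ and $\Sigma_\infty$ thus lie between two matrices whose difference has trace $\Delta_{t-d}$. This proves (11).

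Finally, $\tilde x_t^t$ is the same function of the data for every prior. By Markov's inequality and the Borel–Cantelli lemma, the FIE for each prior approaches it exponentially, almost surely under that prior. If $\mu\ll\nu$, both statements hold almost surely under $\mu$. ∎

**Proof of Theorem 2.** Suppose first that $(A,C)$ is observable. We show that $k=1$.

Under (C1), (5) shows that $e_1$ has an almost everywhere positive density given $(r_{<1},e_0)$. By Lemma 3(b), $c_1=\phi(r_{<1},e_1)$ for some $\phi$, and $c_1$ is also a function of $(r_{<1},e_0)$. So $\phi(r_{<1},\cdot)$ is constant almost everywhere. Then $c_1$ is a function of $r$, and Lemma 3(a) forces $k=1$.

Under (C2), we use Beurling's theorem [20, Chapter VII.A]: *if a finite complex measure $m$ on $\mathbb R$ satisfies*
$$
\int_0^\infty\frac1{1+u^2}\log\frac1{|m|([u,\infty))}\,du=\infty
$$
*and its Fourier transform vanishes on an interval, then $m=0$.*

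For each $\lambda$ there is $b>0$ with $\mathbb P(|\lambda^\top\zeta|\ge u)\le d\,\mathbb P(|\xi_0|>u/b)$ for all $u>0$. So the law of $\lambda^\top\zeta$ satisfies the integral condition, and $u\mapsto\varphi_\zeta(u\lambda)$ vanishes on no interval. Hence $\{\varphi_\zeta\ne0\}$ is dense. By (B.8), continuity and surjectivity of $O^\top$, indistinguishable laws are equal. The laws $\pi_n^1,\dots,\pi_n^k$ are mutually singular, so $k=1$.

With $k=1$ we have $\tilde\pi_n=\pi_n$ for both choices of $\mathcal A$. Lemma 5 therefore gives $\beta(e_0;e_n\mid r_{[0,n)})\le K\rho^n$.

Let $s\le u\le t$, and let $D$ be any function of $(e_u,\xi_{\ge u})$. By (B.1) and data processing,
$$
\beta\big((x_0,\xi_{<s});D\mid r_{[s,t]}\big)\le2\beta(e_s;e_u\mid r_{[s,u)}).
$$
Hence, for every $\sigma$-field $\mathcal S$ between $\mathcal S^-$ and $\mathcal S^+$,
$$
\mathbb E\|\mathbb P(D\mid\mathcal S)-\mathbb P(D\mid\mathcal S^-)\|\le K\rho^{u-s}. \tag{B.9}
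$$

(i) Apply (B.9), with $u=t$ and $D=e_t$, to the two middle $\sigma$-fields in (8). The almost sure statement follows as in Theorem 1.

(ii) Use the observability decomposition $x=(x^{(1)},x^{(2)})$:
$$
x^{(1)}_{t+1}=A_1x^{(1)}_t+w^{(1)}_t,\qquad x^{(2)}_{t+1}=A_2x^{(2)}_t+A_{21}x^{(1)}_t+w^{(2)}_t,\qquad y_t=C_1x^{(1)}_t+v_t.
$$
Here $(A_1,C_1)$ is observable and $A_2$ is Schur stable. If the first component is absent, the claim is the convergence of a stable Lyapunov recursion. Otherwise that component inherits Assumption 2 and (C1) or (C2). Define $e$ and $r$ for it. The Markov property holds with the full $x_0$ and $\xi$, so (B.9) does too.

For $t\ge2M+d$ put
$$
D=\Big(e_t,\ \sum_{j=1}^MA_2^{j-1}\big(A_{21}e_{t-j}+w^{(2)}_{t-j}\big)\Big).
$$
Then $x_t$ is the sum of $D$, a linear function of the measurements, and a remainder of $L^2$ norm at most $K(1+\mathbb E|x_0|^2)^{1/2}\rho^M$. The vector $D$ is bounded in $L^{2+\delta}$, uniformly in $M$ and $t$.

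Apply (B.9) with $s=t-2M$ and $u=t-M$, and truncate $D$ at level $R$. This gives
$$
\Big(\mathbb E\big|\mathbb E[D\mid y_{[0,t]}]-\mathbb E[D\mid r_{[s,t]}]\big|^2\Big)^{1/2}\le K\big(R\rho^{M/2}+R^{-\delta/2}\big).
$$
The covariance $\Sigma^{(M)}$ of $D-\mathbb E[D\mid r_{[s,t]}]$ depends on neither $t$ nor the prior. Choosing $R$ as before,
$$
|\Sigma_t-\Sigma^{(M)}|\le K(1+\mathbb E|x_0|^2)\rho^M\qquad(t\ge2M+d).
$$
Taking $x_0=0$ and $t$ large shows that $\Sigma^{(M)}$ converges exponentially to a limit $\Sigma_\infty$. Taking $M=\lfloor(t-d)/2\rfloor$ finishes the proof. ∎

**Proof of Theorem 3.** *A band-limited weight.* We use the classical product construction of [21]. Put $\Theta_1(u)=\Theta(2u+2)+\sqrt u$ and $u_j=\inf\{u\ge1:\Theta_1(u)\ge j\}$ for $j\ge1$. Then
$$
\sum_j\frac1{u_j}\le\int_1^\infty\frac{\Theta_1(u)}{u^2}\,du<\infty.
$$
Choose $j_0$ with $\sum_{j\ge j_0}3/u_j\le1/8$, and set
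$$
f(x)=\prod_{j\ge j_0}\frac{\sin(3x/u_j)}{3x/u_j}.
$$
This is the characteristic function of a sum of independent uniform variables, and the sum is bounded by $1/8$. For $|x|\ge1$, each factor with $j\le\Theta_1(|x|)$ has modulus at most $1/3$. Hence $|f(x)|\le K\exp(-\Theta_1(|x|))$.

Let $g=f^2/\int f^2$. This is an even, rapidly decreasing probability density whose Fourier transform is supported in $[-\frac14,\frac14]$. The lattice dual to $4\mathbb Z$ is $\frac\pi2\mathbb Z$. Poisson summation therefore gives, for every integer $a$,
$$
\sum_{i\in a+4\mathbb Z}g(i)=\tfrac14,\qquad\sum_{i\in a+4\mathbb Z}i\,g(i)=0. \tag{B.10}
$$

*The model.* All variables introduced next are independent. Let $I_t$ have mass $2g(i)$ at each even integer $i$. Let $I'_t$ have mass $2g(i)$ at each $i\equiv0$ or $1\pmod4$. Let $U_t,U'_t,U''_t$ have a smooth even density supported in $[-\frac1{10},\frac1{10}]$. Put
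$$
w_t=I_t+U_t,\qquad v_t=I'_t+U'_t,\qquad w'_t=(-1)^{I_t/2}+U''_t.
$$
By (B.10), these have mean zero. Both $(w_t,w'_t)$ and $v_t$ have smooth densities. Since $|(w_t,w'_t,v_t)|\le2\max(|I_t|,|I'_t|)+2$, the definition of $\Theta_1$ gives the required tail bound and finiteness of all moments.

Let $\eta$ be Bernoulli with parameter $p$. Given $\eta$, let $X_0$ have mass $2g(i)$ at each $i\equiv\eta\pmod2$, independently of the noise. Let $\mu_p$ be the law of $x_0=X_0+U_{-1}$. These priors are mutually absolutely continuous.

(i) Put $X_{t+1}=X_t+I_t$ and $Y_t=X_t+I'_t$. Every $X_t$ has parity $\eta$. The process $y_t-Y_t$ depends only on the variables $U$ and $U'$. Its initial value and its increments have modulus below $1/2$. By rounding, $y_{[0,t]}$ is thus equivalent to the pair $(Y_{[0,t]},(y-Y)_{[0,t]})$. The second member is independent of all the integer variables.

Fix $\eta$ and integers $Y_0,\dots,Y_t$. The conditions $X_s\equiv\eta\pmod2$ and $Y_s-X_s\equiv0$ or $1\pmod4$ determine each $X_s$ modulo 4. So the conditional probability of $Y_{[0,t]}$ given $\eta$ is $4^{t+1}$ times the sum of
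$$
G(X)=g(X_0)\prod_{s=0}^{t-1}g(X_{s+1}-X_s)\prod_{s=0}^tg(Y_s-X_s)
$$
over one coset of $(4\mathbb Z)^{t+1}$.

Each variable occurs in at most three factors. The Fourier transform of $G$ is therefore supported in $[-\frac34,\frac34]^{t+1}$. Since $\frac34<\frac\pi2$, Poisson summation shows that the sum equals $4^{-t-1}\int G$ for every coset. Hence $\eta$ is independent of all the measurements.

The posterior under $\mu_p$ is therefore
$$
(1-p)\,\mathbb P(x_t\mid y_{[0,t]},\eta=0)+p\,\mathbb P(x_t\mid y_{[0,t]},\eta=1),
$$
and neither component depends on $p$. The components are mutually singular, because $I'_t$ is the integer nearest to $y_t-x_t$ and $\eta\equiv Y_t-I'_t\pmod2$. This proves (i).

(ii) Add a second state $x'_{t+1}=w'_t$, with $x'_0=U''_{-1}$. This gives the stated pair $(A,C)$ and leaves the measurements unchanged.

Let $b_s\in\{0,1\}$ be the residue of $Y_s-\eta$ modulo 2, which is also the residue of $I'_s$ modulo 4. For $t\ge1$,
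$$
I_{t-1}\equiv Y_t-Y_{t-1}-(b_t-b_{t-1})\pmod4.
$$
The measurements and $\eta$ thus determine the sign $(-1)^{I_{t-1}/2}$. Changing $\eta$ replaces each $b_s$ by $1-b_s$. It reverses the sign exactly when $Y_t-Y_{t-1}$ is odd. By (B.10), this event has probability $1/2$.

Since $\eta$ is independent of the measurements, the minimum mean square error for $x'_t$ is
$$
\operatorname{Var}(U''_0)+\tfrac12\cdot4p(1-p)\qquad(t\ge1).
$$
By Theorem 1, the error for the first coordinate converges to a limit independent of $p$. Adding the two errors proves (ii). ∎
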